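\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\Tall{T_{\mathrm{all}}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{Sharp Confirmation Times in a Distributed Ledger Model with Random Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the IOTA model of a distributed ledger, vertices arrive as a Poisson process of rate $\lambda$, select $k\ge2$ tips uniformly, and are attached after i.i.d.\ positive proof-of-work durations. We determine the confirmation times of this model as $\lambda\to\infty$, for a ledger that has run long enough and has no adversary. For every distribution of the duration, the fraction of tips approving a new vertex follows a deterministic front with a random shift, which passes at time about $\alpha^{-1}\log\lambda$. Suppose also that the duration is bounded or that its tail has a positive exponential decay rate. Then the time after which all tips approve the vertex forever is asymptotic to $(\alpha^{-1}+\theta^{-1})\log\lambda$, and the corresponding time for the whole existing ledger is asymptotic to $(\alpha^{-1}+\theta^{-1}+\rho^{-1})\log\lambda$. The three exponents are given by explicit equations. For bounded or exponential durations we also find the limit law of the second time. With two parents and a fixed duration $h$, the three coefficients are approximately $3.03h$, $4.03h$ and $6.34h$. The first corrects the value $2.84h$ predicted in the IOTA white paper.
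\end{abstract}

\section{Introduction}
A distributed ledger of IOTA type \cite{Popov} records transactions as the vertices of a directed acyclic graph (DAG). An arriving vertex selects its parents among the tips, which are the vertices with no attached child. It joins the DAG once a proof of work (POW) is finished. A vertex \emph{approves} every vertex that can be reached from it along edges from child to parent. The first approval of a transaction gives it little protection, since at a high arrival rate most of the ledger still grows without reference to it. A user needs to know when most tips approve the transaction, and when all of them do so permanently.

The rigorous theory has two main parts. The first concerns the number of tips. King \cite{King} proved a fluid limit for a fixed POW duration. Feng and King \cite{FK} proved one on bounded time intervals for batch arrivals and random durations with finitely many values, motivated by the speed of verification. The equilibrium number of tips for such durations was derived heuristically in \cite{Pen}, and stability under communication delays was proved in \cite{Mu23}. The second part concerns eventual confirmation, which is related to one-endedness of the infinite DAG \cite{GSWV}. One-endedness was proved for IOTA-type models in \cite{DG,FKD}, by arguments that do not give the time scale of confirmation at a high arrival rate.

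For that time scale, the standard estimate is the heuristic in \cite[Section 3.1]{Popov}. For arrival rate $\lambda$, two parents and a fixed duration $h$, it predicts that the number of tips approving a vertex grows like $e^{0.352t/h}$, during an adaptation period of length about $2.84h\log\lambda$. Estimates of this kind are used in the analyses \cite{Li,Tangle2}, and exponential growth is seen in simulations \cite{Kus}. M\"onch and Rizk \cite{MR} obtain rigorous confirmation results for a different attachment rule. We know of no proof of sharp confirmation times for uniform tip selection, even when the duration is fixed.

In this paper we take Poisson arrivals and random POW durations, and study three times in a long-running ledger as $\lambda\to\infty$. These are the time until a given fraction of the tips approve a new vertex, the time until all tips approve it forever, and the time until this holds for every vertex now in the ledger. We show that each is asymptotic to an explicit multiple of $\log\lambda$. The first result holds for every distribution of the duration on $(0,\infty)$, including those with infinite mean. The other two require the tail of the duration to have a positive, possibly infinite, exponential decay rate. The third is a sharp quantitative counterpart of one-endedness. We also find the limit law of the first time and, under a regularity condition on the tail, of the second. Random durations produce a transition that the number of tips does not reveal: finality is limited either by the last tip to be selected or by the last POW to finish.

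Several ideas come from other settings. The pattern of three logarithmic times is that of distance, flooding time and diameter in weighted random graphs \cite{Janson,AL}, and it is close to Chang's results on common ancestors in two-parent pedigrees \cite{Chang}. Barbour and Reinert \cite{BR} describe an epidemic curve by a forward and a backward branching process, as we do for the front. In the ledger, the selection that spreads an approval also removes the tip carrying it, and all tips interact through their total number. The main work is to control these effects for all vertices at once.

Section \ref{s:model} defines the model and the limiting objects, and Section \ref{s:main} states the results. Section \ref{s:idea} outlines the argument. Section \ref{s:proof} proves the theorems from a series of lemmas, which are proved in Section \ref{s:lemmas}.

\section{Model set up}\label{s:model}
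\subsection{Notations}
Fix an integer $k\ge2$ and a random variable $H\in(0,\infty)$ with distribution function $F$. Limits are taken as $\lambda\to\infty$. An event holds \emph{w.h.p.} if its probability tends to one, and \emph{w.o.p.} (with overwhelming probability) if its complement has probability $O(\lambda^{-n})$ for every $n$. The positive constants $c,C$ may change from line to line and do not depend on $\lambda$. Convolution on $\mathbb R$ is denoted by $*$.

\subsection{Preliminaries}
Vertices arrive as a Poisson process of rate $\lambda$. A vertex $u$ arriving at time $a_u$ selects $k$ current tips as its parents, uniformly and with replacement, and draws an independent copy $H_u$ of $H$. It is \emph{unfinished} until time $b_u=a_u+H_u$, when it is \emph{attached}. It is a \emph{tip} during $[b_u,d_u)$, where $d_u$ is the first time at which a vertex that selected $u$ is attached. As in \cite{King,FK}, a tip is \emph{free} if it has not yet been selected.

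Let $\cF_t$ be generated by the arrivals up to time $t$, with their parents and durations. If $L(t)$ is the number of tips, then a given tip is selected at rate
\[
r(t)=\lambda\bigl(1-(1-1/L(t))^k\bigr).
\]
We omit left limits in rates, since they do not affect integrals.

Every vertex approves itself. The \emph{family} of $u$ is the set of vertices that approve $u$. Let $z_u(t)$ be the fraction of tips at time $t$ in this family. An arrival at time $t$ joins the family with probability $\psi(z_u(t))$, where $\psi(z)=1-(1-z)^k$. The \emph{finality time} of $u$ is
\[
T_u=\sup\{d_{u'}:u'\text{ does not approve }u\}.
\]
It is the first time from which all tips approve $u$ forever.

\subsection{The three exponents}
For $\beta,y>0$ put
\[
S_\beta(a)=\exp\Bigl(-\beta\int_0^aF(b)\,db\Bigr),\qquad \Phi(y)=\int_0^\infty S_{k/y}(a)\,da,
\]
with $S_\beta(a)=1$ for $a\le0$. A change of variable gives
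\[
\frac{\Phi(y)}{y}=\int_0^\infty\exp\bigl(-k\,\E(b-H/y)^+\bigr)\,db .
\]
This ratio has a continuous, strictly negative derivative and decreases from $\infty$ to $1/k$. Hence $\Phi$ has a unique fixed point $\ell$. Since $\Phi$ is increasing, it also follows that for each $y_*>0$ there is $c_0\in(0,1/2)$ with
\begin{equation}\label{e:contract}
|\Phi(y)-\ell|\le(1-2c_0)|y-\ell|\qquad(y\ge y_*).
\end{equation}
The equation $\Phi(\ell)=\ell$ is the equilibrium equation of \cite{Pen,FK}, written for general $F$. Put
\[
\kappa=\frac k\ell,\qquad S=S_\kappa,\qquad K(a)=\frac1\ell\,\E[S(a-H);\,H\le a],\qquad R(a)=\E S(a-H).
\]
Then $K$ is a probability density on $[0,\infty)$, with $K\le R/\ell\le1/\ell$ and total variation at most $2/\ell$. Define $\alpha>0$ and $\rho\in(0,\kappa)$ as the unique solutions of
\begin{equation}\label{e:exponents}
k\int_0^\infty e^{-\alpha a}K(a)\,da=1,\qquad \kappa\,\E e^{-(\kappa-\rho)H}=\kappa-\rho .
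\end{equation}

For the results on finality we assume that the limit
\begin{equation}\label{e:tail}
\eta=\lim_{t\to\infty}-\frac1t\log\P(H>t)\quad\text{exists and lies in }(0,\infty],
\end{equation}
and we put $\theta=\min(\kappa,\eta)$. Bounded durations have $\eta=\infty$. The function $R$ is the tail of $H+D$, where $D$ is independent of $H$ and has tail $S$. Since $\log S(t)\sim-\kappa t$, condition \eqref{e:tail} gives
\begin{equation}\label{e:R}
\log R(t)\sim-\theta t\qquad(t\to\infty).
\end{equation}

\subsection{The branching process and the front}\label{s:branch}
The following process describes a small family. Each individual is selected at the points $A_i$ of a Poisson process of rate $\kappa$, measured from its birth. These points carry independent copies $H_i$ of $H$. The individual dies at age $D=\min_i(A_i+H_i)$, so that $\P(D>a)=S(a)$. Each $A_i<D$ is the arrival of a child, which is born at age $A_i+H_i$. Start from one newborn individual, write $\hat\P$ for the law of the process, and let $\hat Z(t)$ be the number alive at time $t$.

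This is a Crump--Mode--Jagers process. By the Mecke formula, the ages at which children are born have intensity $kK(a)\,da$. Thus the process is nonlattice, with Malthusian parameter $\alpha$. Every individual has at least one child. If $F(h)>0$, the number of children is at most a geometric variable plus a Poisson variable of mean $\kappa h$. For a supercritical nonlattice process whose number of children has a finite second moment, $e^{-\alpha t}\hat Z(t)$ converges a.s.\ to a limit that has finite mean and is a.s.\ positive on survival; see \cite[Theorem 5.4]{Nerman} and \cite{Doney}. Hence
\begin{equation}\label{e:W}
e^{-\alpha t}\hat Z(t)\to W\in(0,\infty)\quad\text{a.s.},\qquad \E W<\infty .
\end{equation}
There is exactly one child when no point falls in $(A_1,A_1+H_1]$. Therefore
\begin{equation}\label{e:one}
\P(D\in da,\text{ one child})=\kappa F(a)e^{-\kappa a}\,da,\qquad \E[e^{\rho D};\text{ one child}]=1,
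\end{equation}
where the second identity is the definition of $\rho$.

To define the front, give the nodes of a rooted $k$-ary tree i.i.d.\ labels $Y$ with density $K$. For each node of depth $n$, multiply $e^{-\alpha Y}$ over its strict ancestors, and sum these products. This is a martingale of mean one, and it is bounded in $L^2$ because $k\E e^{-2\alpha Y}<1$. Its limit satisfies $W'=e^{-\alpha Y}(W'_1+\dots+W'_k)$, with independent copies $W'_i$. Thus $\P(W'=0)=\P(W'=0)^k$, and so $W'>0$ a.s. Put
\[
\phi(x)=1-\E\exp(-e^{\alpha x}W').
\]
The function $\phi$ is continuous and increases strictly from $0$ to $1$. It satisfies
\begin{equation}\label{e:front}
\phi=K*\psi(\phi),\qquad \phi(x)\le e^{\alpha x},\qquad \phi(x)\sim e^{\alpha x}\quad(x\to-\infty).
\end{equation}

\subsection{Initial Conditions}
The ledger starts at time $-s$ from a single attached vertex, the genesis. Throughout the paper, $s=s(\lambda)$ is any number with
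\begin{equation}\label{e:start}
s\ge\log^4\lambda,\qquad \P(H>s/2)\le1/\lambda .
\end{equation}
There is no upper bound on $s$, and all estimates are uniform in $s$.

\section{Main Results}\label{s:main}
Let $v$ be the last vertex attached by time $0$. For fixed $p\in(0,1)$ define
\[
T^{(p)}=\inf\{t\ge0:z_v(t)\ge p\},\qquad \Tall=\max\{T_u:b_u\le0\}.
\]

\begin{thm}\label{t:main}
Assume \eqref{e:start}. The following limits hold in probability.
\begin{enumerate}
\item[(i)] For every distribution of $H$ on $(0,\infty)$, $\ \dfrac{T^{(p)}}{\log\lambda}\to\dfrac1\alpha$.
\item[(ii)] Under \eqref{e:tail}, $\ \dfrac{T_v}{\log\lambda}\to\dfrac1\alpha+\dfrac1\theta$.
\item[(iii)] Under \eqref{e:tail}, $\ \dfrac{\Tall}{\log\lambda}\to\dfrac1\alpha+\dfrac1\theta+\dfrac1\rho$.
\end{enumerate}
If the limit in \eqref{e:tail} exists and equals $0$, the ratios in (ii) and (iii) tend to infinity.
\end{thm}

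The next two theorems refine (i) and (ii) to limit laws.

\begin{thm}\label{t:front}
Assume \eqref{e:start}, and let $H$ have any distribution on $(0,\infty)$. There are positive random variables $W_\lambda$, converging in distribution to $W$, such that with $t_*=\alpha^{-1}\log(\lambda\ell/W_\lambda)$,
\[
\sup_{0\le t\le\log^2\lambda}|z_v(t)-\phi(t-t_*)|\to0\quad\text{in probability.}
\]
In particular, $T^{(p)}-\alpha^{-1}\log\lambda$ converges in distribution to $\alpha^{-1}\log(\ell/W)+\phi^{-1}(p)$.
\end{thm}

\begin{thm}\label{t:gumbel}
Assume \eqref{e:tail}, \eqref{e:start}, and $R(t)\sim Ae^{-\theta t}$ for some $A\in(0,\infty)$. Then $I=\int_{\mathbb R}e^{\theta y}(1-\phi(y))^k\,dy$ is finite, and
\[
T_v-\Bigl(\frac1\alpha+\frac1\theta\Bigr)\log\lambda\ \longrightarrow\ \frac1\alpha\log\frac\ell W+\frac{G+\log(AI)}\theta
\]
in distribution, where $G$ is independent of $W$ and $\P(G\le x)=\exp(-e^{-x})$.
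\end{thm}

The condition on $R$ holds for all bounded durations, including those of \cite{FK}. Indeed, $e^{\kappa a}S(a)$ increases to $e^{\kappa\E H}$, so $\theta=\kappa$ and $A=e^{\kappa\E H}\E e^{\kappa H}$. It also holds when $H$ is exponential with rate $\eta$. In that case the increasing function $\beta\mapsto\beta\int_0^\infty S_\beta$ equals $e-1$ at $\eta$ and $k$ at $\kappa$. Hence $\theta=\eta<\kappa$ and $A=\E e^{\eta D}$.

For $k=2$ and $\E H=1$, solving the defining equations numerically gives the following values. The last three columns are the coefficients of $\log\lambda$.
\begin{center}
\begin{tabular}{l|c|ccc}
POW duration & $\ell$ & $T^{(p)}$ & $T_v$ & $\Tall$\\\hline
fixed & $2$ & $3.03$ & $4.03$ & $6.34$\\
exponential & $1.28$ & $2.36$ & $3.36$ & $4.76$
\end{tabular}
\end{center}

\subsection{Discussion}
For $k=2$ and $H=h$, the number $x=\alpha h$ solves
\[
e^{-x}\Bigl(\frac{1-e^{-x}}x+\frac{e^{-x}}{1+x}\Bigr)=1 .
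\]
Thus $\alpha h\approx0.3305$, which is below the value $0.352$ in \cite{Popov}. That heuristic treats an approving tip like a typical tip. While the family grows, its tips are younger than typical ones and are more often free. A selection is therefore more likely to replace one of them than to add to their number.

The two rows of the table lie on opposite sides of the transition $\eta=\kappa$. For a fixed duration, the last vertex that fails to approve $v$ is a tip that waits long to be selected. For an exponential duration, it is a vertex with a long POW. One can also mix a fixed duration with an exponential one of large mean $M$ and small weight. As the weight tends to zero, $\ell$ and $\alpha$ tend to their values for the fixed duration, while $1/\theta\ge M$. So a small number of tips does not ensure fast finality.

We do not treat batch arrivals, adversarial vertices, or users with different views of the DAG. The fluctuations of $\Tall$, and the order of $T_v$ when $\eta=0$, are also left open.

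\section{Idea of Proof}\label{s:idea}
A family passes through three stages. While it is small, it behaves like the process of Section \ref{s:branch} and grows at rate $\alpha$. Its share of the tips then follows the equation $z=K*\psi(z)$, which carries it along a translate of $\phi$. In the last stage, an arrival stays outside the family only if all its $k$ parents do. Such arrivals become rare, and the remaining outsiders disappear at rate $\theta$.

The exponent $\rho$ comes from exceptional vertices. By \eqref{e:one}, a family remains a single chain for a time $x$ with probability about $e^{-\rho x}$. Among the roughly $\lambda\ell$ tips at time $0$, the slowest therefore starts about $\rho^{-1}\log\lambda$ late.

We use the residual lifetimes of \cite{FK} in the following form. Fix a target time $t$, and call a vertex \emph{doomed} once it has been selected by a vertex that will be attached by time $t$. At any time $a\le t$, an attached vertex that is not doomed is a tip. It becomes doomed at rate $r(a)F(t-a)$, whatever its earlier selections were. We can therefore give all such tips the same weight $S(t-a)$. The sum of these weights gives a fluid limit with small relative error, even for small sets of tips. The product of their complements gives the probability that a set has no tips left.

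\section{Proof of Theorems \ref{t:main}--\ref{t:gumbel}}\label{s:proof}
We take $\lambda$ large and put
\[
\Delta=\log^2\lambda,\qquad w=\sqrt{\log\lambda},\qquad \delta=\lambda^{-1/4},\qquad \omega=\log^{-4}\lambda,\qquad \nu=\lambda^{-1}\log^{10}\lambda .
\]

\subsection{Fluid limit for classes of vertices}
\begin{lem}\label{l:tips}
W.o.p., $|L(t)/\lambda-\ell|\le\delta$ for all $t\in[-\Delta,\Delta]$.
\end{lem}

Let $\zeta$ be the first time $t\ge-\Delta$ at which this inequality fails. Then $\zeta>\Delta$ w.o.p., and $r=\kappa+O(\delta)$ on $[-\Delta,\zeta)$.

The attachment times form a Poisson process of intensity $\lambda F(t+s)$. For $h\le1$, the number of vertices attached in $(-h,0]$ thus has mean asymptotic to $\lambda h$. The expected number of them selected before $\min(0,\zeta)$ is $O(\lambda h^2)$. Taking $h=\lambda^{-2/3}$ and $h=1/\log\lambda$ shows that
\begin{equation}\label{e:free}
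\text{w.h.p., at time $0$, $v$ is a free tip and there are at least $\lambda\omega$ free tips.}
\end{equation}

Let $\sigma$ be deterministic. A \emph{class from time $\sigma$} is a set $\cC$ of vertices with two properties. Membership of the vertices that arrive by time $\sigma$ is $\cF_\sigma$-measurable. Membership of a later vertex is determined by its parents and the history before its arrival. We write $q(t)$ for the fraction of tips in $\cC$, and $\pi(a)$ for the conditional probability that an arrival at time $a>\sigma$ joins $\cC$. The class is \emph{hereditary} if each member arriving after $\sigma$ has all its parents in $\cC$. In that case $\pi\le q^k$.

\begin{lem}\label{l:class}
Let $\cC$ be a class from time $\sigma\ge-\Delta$ whose members all arrive after $\sigma$, and put $\pi=0$ on $(-\infty,\sigma]$. Then w.o.p.
\[
|q-K*\pi|\le\omega\,K*\pi+\nu\quad\text{on }[\sigma,\Delta].
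\]
The bound on the exceptional probability does not depend on the class.
\end{lem}

We may therefore apply the lemma to $O(\lambda)$ classes at once. These will be indexed by the tips at time $0$, listed in order of attachment.

\subsection{The front}
The \emph{history} of a family lists, for each arriving member, its arrival time, its duration and the tips of the family that it selects. A \emph{collision} is an arrival that selects at least two distinct tips of the family.

\begin{lem}\label{l:branch}
Let $u$ be a free tip at a stopping time $\sigma\in[0,\zeta)$, chosen using $\cF_\sigma$. After time $\zeta$, let its family evolve by the rules of Section \ref{s:branch}. Let $x\le\Delta$, and let $\mathcal A$ be a set of histories of length $x$ with no collision and at most $\lambda^{1/10}$ arrivals. Then, uniformly in these choices,
\[
\P(\text{the history on }(\sigma,\sigma+x]\text{ lies in }\mathcal A\mid\cF_\sigma)=(1+o(1))\,\hat\P(\mathcal A).
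\]
\end{lem}

The next lemma is deterministic.

\begin{lem}\label{l:compare}
Fix $c>0$ and let $\lambda$ be large. Let $z$ be right-continuous with values in $[0,1]$, and zero at negative times. Let $\tau\in[w,\Delta]$, and let $f$ be a translate of $\phi$ with $\lambda^{c-1}\le f(\tau)\le1/2$.
\begin{enumerate}
\item[(a)] If $z\ge(1-\omega)K*\psi(z)-2\nu$ on $[0,\Delta]$ and $z\ge f$ on $[\tau-w,\tau]$, then $z\ge e^{-1/\log\lambda}f$ on $[\tau,\Delta]$.
\item[(b)] If $z\le(1+\omega)K*\psi(z)+2\nu$ on $[0,\Delta]$, $z\le f$ on $[\tau-w,\tau]$, and $\int_0^{\tau-w}z\le\omega f(\tau)$, then $z\le e^{1/\log\lambda}f$ on $[\tau,\Delta]$.
\end{enumerate}
\end{lem}

For a tip $u$ at time $0$, set $z_u=0$ at negative times and apply Lemma \ref{l:class} to the members of its family that arrive after time $0$. W.o.p., every such $z_u$ satisfies the first inequality in (a). If $u$ is free, then $z_u$ also satisfies the first inequality in (b).

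\begin{proof}[Proof of Theorem \ref{t:front} and Theorem \ref{t:main}(i)]
Let $Z=Lz_v$ and $\tau=(20\alpha)^{-1}\log\lambda$. In the branching process, arrivals have intensity $\kappa\hat Z$. By \eqref{e:W}, w.h.p.\ at most $\lambda^{1/10}$ of them occur by time $\tau$. By \eqref{e:free} and Lemma \ref{l:branch}, we can couple the processes so that w.h.p.\ $Z=\hat Z$ on $[0,\tau]$.

Put $W_\lambda=e^{-\alpha\tau}Z(\tau)$. Then \eqref{e:W}, \eqref{e:front} and Lemma \ref{l:tips} show that $W_\lambda$ converges in distribution to $W$, and that
\[
\sup_{\tau-w\le t\le\tau}\Bigl|\frac{z_v(t)}{\phi(t-t_*)}-1\Bigr|\to0,\qquad \frac{1}{\omega\,\phi(\tau-t_*)}\int_0^{\tau-w}z_v\to0
\]
in probability. The second limit uses $e^{-\alpha w}=o(\omega)$. For fixed $\epsilon>0$, w.h.p.\ we may apply Lemma \ref{l:compare}(a) with $f=\phi(\cdot-t_*-\epsilon)$ and Lemma \ref{l:compare}(b) with $f=\phi(\cdot-t_*+\epsilon)$. Since $\phi$ is uniformly continuous, this proves uniform convergence on $[\tau,\Delta]$. On $[0,\tau]$ both functions tend uniformly to zero in probability. The statements on $T^{(p)}$ follow because $\phi$ is strictly increasing.
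\end{proof}

\subsection{Finality of one vertex}
Suppose first that $\eta=0$. For any $C$, the number of arrivals in $[-1,0]$ with duration above $1+C\log\lambda$ is Poisson with mean $\lambda^{1-o(1)}$. If $v$ is free at time $0$, none of them approves $v$. Hence $\Tall\ge T_v\ge C\log\lambda$ w.h.p., which is the last claim of Theorem \ref{t:main}.

For the rest of Section \ref{s:proof} we assume \eqref{e:tail}. For a class $\cC$ put $T_\cC=\sup_{u\in\cC}d_u$.

\begin{lem}\label{l:decay}
For each $\theta'\in(0,\theta)$ there are $q_0\in(0,1)$ and $w_0>0$ such that the following holds w.o.p., uniformly over hereditary classes from time $0$. Whenever $\tau\in[w_0,\Delta]$ and $q\le q_0$ on $[\tau-w_0,\tau]$,
\[
q(t)\le q_0e^{-\theta'(t-\tau)}+4\nu\qquad(\tau\le t\le\Delta).
\]
\end{lem}

\begin{lem}\label{l:void}
Let $0\le\sigma\le t\le\Delta$ be deterministic, let $\cC$ be a hereditary class from time $\sigma$, and put $\Theta=\lambda\int_\sigma^t\pi(a)R(t-a)\,da$. All limits below are in probability.
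\begin{enumerate}
\item[(a)] If $\Theta\to\infty$, then $\P(T_\cC\le t)\to0$.
\item[(b)] Let $\Theta_0\ge0$ be $\cF_\sigma$-measurable and tight. Suppose that
\[
\Theta-\Theta_0\to0,\qquad \lambda\int_{t-\sigma-1}^\infty R\to0,\qquad \int_\sigma^tK(t-a)q(a)\,da\to0 .
\]
Then $\P(T_\cC\le t\mid\cF_\sigma)-e^{-\Theta_0}\to0$.
\end{enumerate}
\end{lem}

\begin{cor}\label{c:end}
Let $\tau\in[w,C\log\lambda]$ be deterministic and let $0<\epsilon<1/\theta$.
\begin{enumerate}
\item[(a)] If $\cC$ is hereditary from time $\tau-1$ and w.h.p.\ $\pi\ge1/2$ on $(\tau-1,\tau]$, then w.h.p.\ $T_\cC>\tau+(1/\theta-\epsilon)\log\lambda$.
\item[(b)] If $\cC$ is hereditary from time $0$ and $\sup_{[\tau-w,\tau]}q\to0$ in probability, then w.h.p.\ $T_\cC\le\tau+(1/\theta+\epsilon)\log\lambda$.
\end{enumerate}
\end{cor}
\begin{proof}
In each case let $t$ be the stated bound. For (a), take $\sigma=\tau-1$ in Lemma \ref{l:void}(a). By \eqref{e:R}, w.h.p.\ $\Theta\ge\lambda R(t-\tau+1)/2\to\infty$.

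For (b), take $\sigma=\tau$ and choose $\theta'<\theta$ with $\theta'(1/\theta+\epsilon)>1$. We have $R(a)\le Ce^{-\theta'a}$ and $\pi\le q^2$. Lemma \ref{l:decay} gives, w.h.p.,
\[
\Theta\le C\lambda e^{-\theta'(t-\tau)}+C\lambda\nu^2\to0 .
\]
The same bounds on $R$ and $q$ give the other two conditions of Lemma \ref{l:void}(b), which applies with $\Theta_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(ii)]
The vertices that do not approve $v$ form a hereditary class from time $0$, with $q=1-z_v$, $\pi=q^k$ and $T_\cC=T_v$. By Theorem \ref{t:front}, Corollary \ref{c:end}(a) applies at $\tau=(1/\alpha-\epsilon)\log\lambda$, and Corollary \ref{c:end}(b) applies at $\tau=(1/\alpha+\epsilon)\log\lambda$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gumbel}]
Use the same class. Fix $x\in\mathbb R$ and $\theta'\in(\theta/2,\theta)$, and put
\[
\sigma=(20\alpha)^{-1}\log\lambda,\qquad t=(\alpha^{-1}+\theta^{-1})\log\lambda+x .
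\]
By Theorem \ref{t:front}, w.h.p.\ Lemma \ref{l:decay} applies with $\tau-t_*$ equal to a large constant. Thus w.h.p.
\begin{equation}\label{e:dominate}
q(t_*+y)\le Ce^{-\theta'y}+4\nu\qquad(0\le y\le\Delta-t_*).
\end{equation}
In the limit this gives $1-\phi(y)\le Ce^{-\theta'y}$, so $I<\infty$.

The variable $B=Ae^{-\theta x}(\ell/W_\lambda)^{\theta/\alpha}$ is tight and $\cF_\sigma$-measurable. The ratio of $\lambda R(t-t_*-y)$ to $Be^{\theta y}$ is bounded by a constant, and tends to one in probability uniformly for $y$ in compact sets. Substitute $a=t_*+y$ in $\Theta$. Use Theorem \ref{t:front} on compact sets of $y$, the bound \eqref{e:dominate} for large $y$, and $q\le1$ for negative $y$. The term $4\nu$ contributes $O(\lambda\nu^2)=o(1)$, and we obtain $\Theta-BI\to0$ in probability.

The second condition of Lemma \ref{l:void}(b) holds because $t-\sigma-\theta^{-1}\log\lambda\to\infty$. The third follows from \eqref{e:dominate}, because $t-t_*\to\infty$ in probability. Therefore
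\[
\P(T_v\le t)\to\E\exp\bigl(-AIe^{-\theta x}(\ell/W)^{\theta/\alpha}\bigr),
\]
which is the claimed distribution function.
\end{proof}

\subsection{Finality of the whole ledger}
Let $\mathcal V$ be the set of tips at time $0$. Every vertex attached by time $0$ is approved by a member of $\mathcal V$, so $\Tall=\max_{u\in\mathcal V}T_u$. Fix $\epsilon>0$ smaller than $1/\alpha$, $1/\theta$ and $1/\rho$. The next two lemmas identify the slowest start of a family.

\begin{lem}\label{l:fast}
There is $c_1\in(0,1)$ such that w.h.p.\ every $u\in\mathcal V$ satisfies
\[
\int_0^{(1/\rho+\epsilon)\log\lambda}z_u(a)\,da\ge\lambda^{c_1-1}.
\]
\end{lem}

\begin{lem}\label{l:slow}
W.h.p.\ there is $u\in\mathcal V$ whose family, at time $(1/\rho-\epsilon)\log\lambda$, has one tip and at most one unfinished vertex.
\end{lem}

\begin{proof}[Proof of Theorem \ref{t:main}(iii)]
\emph{Lower bound.} At time $\sigma=(1/\rho-\epsilon)\log\lambda$, choose $u$ as in Lemma \ref{l:slow}. Apply Lemma \ref{l:class} to the later members of its family. Since $\psi(z)\le kz$,
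\[
z_u(t)\le(1+\omega)k\int_\sigma^tK(t-a)z_u(a)\,da+2\nu\qquad(\sigma\le t\le\Delta).
\]
For $\alpha'>\alpha$ we have $k\int e^{-\alpha'a}K(a)\,da<1$. Multiplying by $e^{-\alpha'(t-\sigma)}$ and taking the supremum gives $z_u(t)\le C\nu e^{\alpha'(t-\sigma)}$. If $\alpha'$ is close to $\alpha$, this is $o(1)$ up to time $\tau=\sigma+(1/\alpha-\epsilon)\log\lambda$. Corollary \ref{c:end}(a), applied to the vertices not approving $u$, gives w.h.p.
\[
\Tall\ge T_u>(1/\alpha+1/\theta+1/\rho-3\epsilon)\log\lambda .
\]

\emph{Upper bound, first step: each family contains most tips.} By Lemma \ref{l:fast}, w.h.p.\ each $u\in\mathcal V$ has a unit interval $J_u\subset[0,(1/\rho+\epsilon)\log\lambda+1]$ with $\int_{J_u}z_u\ge c\lambda^{c_1-1}/\log\lambda$. Fix $h$ with $F(h)>0$, so that $K(a)\ge ce^{-\kappa a}$ for $a\ge h$. Put $\tau_u=\max J_u+h+w$. From $z_u\ge(1-\omega)K*\psi(z_u)-2\nu$ and $\psi(z)\ge z$ we get
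\[
z_u\ge\lambda^{c_1/2-1}\quad\text{on }[\tau_u-w,\tau_u].
\]
Apply Lemma \ref{l:compare}(a) with $f=\phi(\cdot-t_u)$, where $f(\tau_u)=\lambda^{c_1/2-1}$. By \eqref{e:front}, $t_u\le\tau_u+\alpha^{-1}\log\lambda$. Hence $z_u(t)\to1$, uniformly in $u\in\mathcal V$ and in $(1/\alpha+1/\rho+2\epsilon)\log\lambda\le t\le\Delta$. Lemma \ref{l:decay} now gives $c_2>0$ such that w.h.p.
\begin{equation}\label{e:each}
1-z_u\le\lambda^{-c_2}\quad\text{on }[t_2,\Delta]\text{ for all }u\in\mathcal V,\qquad t_2=(1/\alpha+1/\rho+3\epsilon)\log\lambda .
\end{equation}

\emph{Second step: most tips belong to all the families.} We cannot sum \eqref{e:each} over $u$, since $|\mathcal V|$ has order $\lambda$. We first set aside a small set of tips that does not depend on $u$. Let $\mathcal R_0$ contain all vertices, and let $\mathcal R_i$ contain the vertices that arrive after $t_2$ and have all their parents in $\mathcal R_{i-1}$. Let $y_i$ be the fraction of tips in $\mathcal R_i$, and $q_{u,i}$ the fraction of tips that lie in $\mathcal R_i$ and do not approve $u$. For $i\ge1$ these two classes have $\pi=y_{i-1}^k$ and $\pi=q_{u,i-1}^k$.

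By Lemma \ref{l:class} and induction, $y_i\to1$ uniformly on $[t_2+iw,\Delta]$ for each fixed $i$. The same lemma gives
\[
\sup_{[t_2,\Delta]}q_{u,i}\le2\Bigl(\sup_{[t_2,\Delta]}q_{u,i-1}\Bigr)^2+\nu .
\]
Starting from \eqref{e:each}, we find a fixed $j$ such that $q_{u,j}\le\lambda^{-2/3}$ on $[t_2,\Delta]$ for all $u$. An arrival in $[t_2+jw,\Delta]$ then approves all of $\mathcal V$ with conditional probability at least
\[
y_j^k-\sum_{u\in\mathcal V}q_{u,j}^k\ge1-o(1)-C\lambda^{-1/3}.
\]
By Lemma \ref{l:class}, the fraction of tips approving all of $\mathcal V$ tends to one uniformly on $[t_2+(j+1)w,\Delta]$.

The vertices that fail to approve some member of $\mathcal V$ form a hereditary class from time $0$, with $T_\cC=\Tall$. Corollary \ref{c:end}(b), at $\tau=t_2+(j+2)w$, gives w.h.p.
\[
\Tall\le(1/\alpha+1/\theta+1/\rho+5\epsilon)\log\lambda .
\]
Letting $\epsilon\downarrow0$ completes the proof.
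\end{proof}

\section{Proof of lemmas}\label{s:lemmas}
We begin with three tools. Recall from Section \ref{s:idea} that, for a target time $t$, an attached vertex that is not doomed becomes doomed at rate $r(a)F(t-a)$. The first tool follows at once: if $u$ is a tip at a stopping time $\sigma$, then
\begin{equation}\label{e:survive}
\P\bigl(d_u>\sigma+x,\ r\ge\beta\text{ on }[\sigma,\sigma+x]\mid\cF_\sigma\bigr)\le S_\beta(x).
\end{equation}

The second tool is a concentration inequality.

\begin{lem}\label{l:basic}
Fix $t_0<t$, $\beta>0$, $x>0$ and $\gamma\in(0,1)$. Let $\cC$ be a set of vertices other than the genesis, none attached before $t_0$. Suppose that membership is decided on arrival; here it may also depend on the duration. Let $N$ be the number of tips in $\cC$ at time $t$, and let $m(a)$ be the compensator of
\[
a\mapsto\sum_{u\in\cC:\ a_u\le a,\ b_u\le t}S_\beta(t-b_u).
\]
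Then each of the following events has probability at most $e^{-x}$:
\begin{align*}
&\{N\ge(1+\gamma)m(t)+kx/\gamma,\ \ (1-\gamma)r\ge\beta\text{ on }[t_0,t]\},\\
&\{N\le(1-\gamma)m(t)-kx/\gamma,\ \ (1+\gamma)r\le\beta\text{ on }[t_0,t]\}.
\end{align*}
\end{lem}
\begin{proof}
Let $V(a)$ be the sum of $S_\beta(t-\max(a,b_u))$ over the members with $a_u\le a$ and $b_u\le t$ that are not doomed at time $a$. Then $V(-s)=0$ and $V(t)=N$. Suppose that $U$ of these members are attached at time $a$, and put $Q=UF(t-a)S_\beta(t-a)$. Between arrivals, $V'=\beta Q$. At an arrival, $V$ jumps by $\xi=\xi_+-\xi_-$, where $\xi_+\in[0,1]$ is the weight of a new member and $\xi_-\in[0,k]$ is the weight of the newly doomed members. The compensators of these two kinds of jumps are $dm$ and $rQ\,da$.

Put $g=\gamma/k$. Since $|g\xi|\le1$ and $\xi^2\le k(\xi_++\xi_-)$,
\[
e^{\pm g\xi}-1\le\pm g\xi+g\gamma(\xi_++\xi_-).
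\]
It follows that $\exp(gV-g(1+\gamma)m)$ is a supermartingale until the first time from $t_0$ on at which $(1-\gamma)r<\beta$. Likewise, $\exp(-gV+g(1-\gamma)m)$ is a supermartingale until the first such time at which $(1+\gamma)r>\beta$. No condition is needed before $t_0$, where $Q=0$. Markov's inequality gives both bounds.
\end{proof}

The third tool is a \emph{likelihood comparison}. Consider a marked point process on $[0,x]$ and a reference process whose intensity is a function of its own history. Let $\mathcal A$ be a set of histories with at most $n$ points. Suppose that, along initial segments of histories in $\mathcal A$, the intensities of the marks allowed by $\mathcal A$ agree up to a factor $1+O(e_1)$, with $e_1=o(1)$, and the total intensities differ by $O(e_2)$. Then
\begin{equation}\label{e:likelihood}
\P(\mathcal A)=\hat\P(\mathcal A)\exp\bigl(O(ne_1+xe_2)\bigr),
\end{equation}
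where $\hat\P$ is the reference law. Indeed, the density of a history is the product of the intensities at its points, times the exponential of minus the integrated total intensity. The assumptions may be checked in a larger filtration, because the intensity in the natural filtration is a conditional expectation and obeys the same bounds. See \cite{Bremaud} for these facts.

\begin{proof}[\textbf{Proof of Lemma \ref{l:tips}}]
An attachment changes the number of tips in any set by at most $k$. An interval of length $1/\lambda$ contains more than $x$ attachments with probability at most $Ce^{-x}$. It therefore suffices to prove our estimates on grids of mesh $1/\lambda$, allowing an additional error $kx$.

Choose $h\in(0,\ell)$ with $kF(h)\le1/4$. Put $y_*=h/2$, take $c_0$ from \eqref{e:contract}, and let $\gamma=\lambda^{-1/3}$. All time intervals are intersected with $[-s,\infty)$.

\emph{Upper bound.} Let $y\ge\ell+\delta$ and $x=\log^2(\lambda y)$. Consider the event that $L\le\lambda y$ on $[t-yx,t]$. On this event $(1-\gamma)r\ge\beta:=(1-\gamma)^2k/y$ throughout the interval. By \eqref{e:survive}, the probability that the event occurs and a tip from time $t-yx$ survives to time $t$ is at most $\lambda yS_\beta(yx)\le\lambda ye^{-x}$. If $t-yx<-s$, we count the genesis separately instead.

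Apply Lemma \ref{l:basic} to the vertices attached in $(t-yx,t]$. Since $\Phi(y)/y$ is decreasing,
\[
m(t)\le\lambda\int_0^\infty S_\beta\le(1-\gamma)^{-2}\lambda\Phi(y).
\]
So, apart from a set of probability $C\lambda ye^{-x}$, our event implies $L(t)/\lambda\le\Phi(y)+O(\gamma y)$. The error $\gamma y$ is $o(y-\ell)$, uniformly in $y\ge\ell+\delta$.

Put $y_j=\ell+\delta(1-c_0)^{-j}$ and $I_0=[-\Delta,\Delta]$. Obtain $I_{j+1}$ by extending $I_j$ to the left by $y_{j+1}\log^2(\lambda y_{j+1})$. Let $E_j$ be the event that $L\le\lambda y_j$ on $I_j$. The preceding estimate, \eqref{e:contract} and a union bound over the grid give
\[
\P(E_{j+1}\setminus E_j)\le(\lambda y_j)^Ce^{-\log^2(\lambda y_j)}.
\]
Since $L$ is a.s.\ bounded on $[-s,\Delta]$, the event $E_j$ holds for all large $j$. Summing over $j$ shows that $E_0$ holds w.o.p.

\emph{Lower bound.} A vertex attached in $(t-h,t]$ is still a tip at time $t$ unless it is selected by a vertex that both arrives and is attached in this interval. Thus
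\[
L(t)\ge\#\{u:t-h<b_u\le t\}-k\,\#\{u:t-h<a_u,\ b_u\le t\}.
\]
For $t\ge-\frac13\log^4\lambda$, condition \eqref{e:start} shows that the first count is Poisson with mean $(1-o(1))\lambda h$. The second is Poisson with mean at most $\lambda hF(h)$. Hence w.o.p.\ $L\ge\lambda y_*$ on $[-\frac13\log^4\lambda,\Delta]$.

Now suppose $L\ge\lambda y$ on a subinterval $[t-\Delta,t]$, where $y\in[y_*,\ell-\delta]$. Apply Lemma \ref{l:basic} to the vertices attached in $(t-\Delta,t]$, with $\beta=(1+\gamma)k/y$ and $x=\Delta$. Here
\[
m(t)\ge\lambda F(s/2)\int_0^\Delta S_\beta\ge\lambda\Phi(y)-O(\gamma\lambda).
\]
By \eqref{e:contract}, w.o.p.\ we can multiply the deficit $\ell-y$ by $1-c_0$, at the cost of removing a length $\Delta$ from the left end of the time interval. After $O(\log\lambda)$ steps the deficit is at most $\delta$, and the interval still contains $[-\Delta,\Delta]$.
\end{proof}

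\begin{proof}[\textbf{Proof of Lemma \ref{l:class}}]
Apply Lemma \ref{l:basic} with $\gamma=\log^{-7}\lambda$, $x=\Delta$ and $\beta=(1\mp2\gamma)\kappa$. The conditions on $r$ hold when $\zeta>\Delta$. On $[0,2\Delta]$ we have $S_\beta/S=1+O(\log^{-5}\lambda)$. Since the membership of a vertex does not depend on its duration,
\[
m(t)=\bigl(1+O(\log^{-5}\lambda)\bigr)\lambda\ell\,(K*\pi)(t).
\]
The additive error is $k\log^9\lambda$. The function $K*\pi$ is Lipschitz with constant $2/\ell$, by the bound on the variation of $K$. The grid argument from the previous proof therefore extends the estimate to all $t$. Divide by $L(t)=\lambda\ell(1+O(\delta))$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:branch}}]
Since $u$ is free, the history determines the tips of the family. Their number $Z$ is at most $\lambda^{1/10}+1$. Before $\zeta$, arrivals that select a given tip of the family, and no other tip of the family, have rate
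\[
\lambda\Bigl[\Bigl(1-\frac{Z-1}L\Bigr)^k-\Bigl(1-\frac ZL\Bigr)^k\Bigr]=\kappa+O(\delta).
\]
Their durations have distribution $F$. Collisions have rate $O(Z^2/\lambda)$. Apply \eqref{e:likelihood} with $n=\lambda^{1/10}$, $e_1=\delta$ and $e_2=n\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:compare}}]
Let $\gamma=\log^{-3}\lambda$ and $t\ge\tau$. By \eqref{e:front},
\[
\mu_t(da)=K(a)\psi(f(t-a))\,da/f(t)
\]
is a probability measure on $[0,\infty)$. Its density is at most $k/\ell=\kappa$, so at least half its mass lies beyond $1/(2\kappa)$. Its mass beyond $t-\tau+w$ is at most $\kappa f(\tau)^{-1}\int_{-\infty}^{\tau-w}f\le Ce^{-\alpha w}=o(\gamma)$. Here we used that $\phi(x)$ is comparable to $e^{\alpha x}$ where $\phi\le1/2$. Consequently, for some $c'>0$,
\begin{equation}\label{e:tilt}
\int_0^{t-\tau+w}e^{\gamma a}\mu_t(da)\ge1+c'\gamma,\qquad \int_0^\infty e^{-\gamma a}\mu_t(da)\le1-c'\gamma .
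\end{equation}

For (a), put $B(t)=e^{-\gamma(t-\tau+w)}$. Suppose $z<Bf$ somewhere in $[\tau,\Delta]$, and let $t$ be the infimum of such times. Right-continuity gives $z(t)\le B(t)f(t)$. On $[\tau-w,t)$, concavity of $\psi$ gives $\psi(z)\ge B\psi(f)$. By \eqref{e:tilt},
\[
z(t)\ge(1-\omega)(1+c'\gamma)B(t)f(t)-2\nu>B(t)f(t),
\]
because $\omega=o(\gamma)$ and $\nu=o(\gamma f(\tau))$. This is a contradiction. Finally, $B\ge e^{-\gamma\Delta}=e^{-1/\log\lambda}$.

For (b), put $B(t)=e^{\gamma(t-\tau+w)}$. Before the first violation of $z\le Bf$, concavity gives $\psi(z)\le B\psi(f)$ from time $\tau-w$ on. Earlier times contribute at most $\kappa\omega f(\tau)$ to $K*\psi(z)$. At the infimum $t$ of the violations we thus get
\[
z(t)\le(1+\omega)(1-c'\gamma+\kappa\omega)B(t)f(t)+2\nu<B(t)f(t),
\]
which is again a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:decay}}]
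The expected number of vertices that arrive by time $-\Delta$ and are unfinished at time $-\Delta/2$ is at most $\lambda\int_{\Delta/2}^\infty(1-F)$. By \eqref{e:tail}, w.o.p.\ there are none. By \eqref{e:survive} and Lemma \ref{l:tips}, w.o.p.\ no tip from time $-\Delta/2$ survives to time $0$. So we may ignore the vertices that arrive by time $-\Delta$.

Apply Lemma \ref{l:class} to the class consisting of all arrivals in $(-\Delta,0]$ and all later members of $\cC$. W.o.p., for all $w_0\le\tau\le t\le\Delta$,
\[
q(t)\le2\int_{t-\tau+w_0}^\infty K+2\int_{\tau-w_0}^tK(t-a)q(a)^2\,da+\nu .
\]
By \eqref{e:R}, $M=\int e^{\theta'a}K(a)\,da$ is finite. Take $q_0=1/(16M)$, and $w_0$ with $2Me^{-\theta'w_0}\le q_0/4$. Let $B(t)=q_0e^{-\theta'(t-\tau)}+4\nu$. From time $\tau-w_0$ until the first violation of $q\le B$, we have $q^2\le2q_0B$. At the infimum of the violations, each of the three terms above is therefore at most $B(t)/4$. This contradicts right-continuity.
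\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:void}}]
For $a\in[\sigma,t]$, let
\[
\Pi(a)=\prod\bigl(1-S(t-\max(a,b_u))\bigr),
\]
where the product is over the members that have arrived and are not doomed at time $a$. Then $\Pi(t)$ is the indicator that no member is a tip or is unfinished at time $t$. By heredity, this event is $\{T_\cC\le t\}$.

We compute the drift of $\Pi$ before $\zeta$. Write $\Pi=\Pi_0(1-p)^U$, where $\Pi_0$ is the product over unfinished members, $p=S(t-a)$, and $U$ counts the attached members that are not doomed. Between arrivals,
\begin{equation}\label{e:between}
\Pi'=-\kappa F(t-a)\,\Pi_0\,Up(1-p)^{U-1}.
\end{equation}
Suppose an arrival has duration $H$ and selects $J$ distinct vertices among these $U$. Let $\mathbf 1_\cC$ indicate that it joins $\cC$. Put
\[
\Gamma=(1-p)^{U-J}-(1-p)^U=Jp(1-p)^{U-1}+\sum_{i=2}^J\binom Jip^i(1-p)^{U-i}.
\]
The jump of $\Pi$ is
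\begin{equation}\label{e:jump}
\Pi_0\Gamma\mathbf 1_{\{H\le t-a\}}-\mathbf 1_\cC S(t-a-H)\Pi-\mathbf 1_\cC S(t-a-H)\Pi_0\Gamma\mathbf 1_{\{H\le t-a\}} .
\end{equation}
Take expectations over this arrival. We have $\lambda\E J=rU$ and $\E\binom Ji\le\binom Ui(k/L)^i$. By the binomial theorem, the terms with $i\ge2$ contribute at most $\lambda k^2/L^2=O(1/\lambda)$ to $\lambda\E\Gamma$. Also $Up(1-p)^{U-1}\le1$. Hence the drift from the first term of \eqref{e:jump} cancels \eqref{e:between} up to $O(\delta)$.

The second term has drift $-\lambda\pi(a)R(t-a)\Pi$. For the third, heredity gives $\E[\mathbf 1_\cC J]\le k(U/L)q^{k-1}$. Its drift is therefore $-\chi(a)$, where
\[
0\le\chi(a)\le CK(t-a)q(a)+O(1/\lambda).
\]
In total, $\Pi$ has drift $-\lambda\pi(a)R(t-a)\Pi-\chi+O(\delta)$.

Let $\Theta(a)$ be the integral defining $\Theta$, taken over $[\sigma,a]$. Fix $M>1$, and let $\tau$ be the first time $a\ge\sigma$ at which $a=t$, or $a\ge\zeta$, or $\Theta(a)=M$. The drift formula gives
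\begin{equation}\label{e:stopped}
\E[\Pi(\tau)e^{\Theta(\tau)}\mid\cF_\sigma]=\Pi(\sigma)-\E\Bigl[\int_\sigma^\tau e^{\Theta(a)}\chi(a)\,da\Bigm|\cF_\sigma\Bigr]+O(e^M\delta\Delta).
\end{equation}
In case (a), $\Theta(\tau)=M$ w.h.p., so $\E\Pi(\tau)\le e^{-M}+o(1)$. The drift of $\Pi$ is at most $O(\delta)$ before $\zeta$, so the same bound holds for $\E\Pi(t)$. Let $M\to\infty$.

In case (b), note that
\[
1-\Pi(\sigma)\le L(\sigma)S(t-\sigma)+\sum_{u:\,a_u\le\sigma<b_u}S(t-b_u).
\]
The sum has expectation at most $\lambda\int_{t-\sigma}^\infty R$, and $S(t-\sigma)\le\int_{t-\sigma-1}^\infty R$. Hence $\Pi(\sigma)\to1$ in probability. The integral in \eqref{e:stopped} is bounded and tends to zero in probability. On $\{\Theta_0\le M-1\}$ we have $\tau=t$, apart from an event of probability $o(1)$. On that set, \eqref{e:stopped} therefore gives $e^{\Theta_0}\E[\Pi(t)\mid\cF_\sigma]\to1$ in probability. Tightness of $\Theta_0$ completes the proof.
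\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:fast}}]
Choose $\rho'<\rho$ with $\rho'(1/\rho+\epsilon)>1$. Put $n=\lambda^{2c_1}$, where $c_1\le1/20$ will be chosen below. Exponents denoted by $C$ do not depend on $c_1$. Call a family \emph{slow} on an interval if at most $n$ of its members arrive in that interval.

\emph{Step 1: the branching process.} We bound the lower tail of $W$. As for Galton--Watson processes \cite{BB}, it is governed by individuals with one child. Let $\Lambda(t)=\E\exp(-We^{\alpha t})$, which tends to zero as $t\to\infty$. The first child of the initial individual is born at time $D$. Let $D_2$ be the birth time of the second, with $D_2=\infty$ if there is none, and put $\Lambda(-\infty)=1$. The branching property gives
\[
\Lambda(t)\le\E[\Lambda(t-D)\Lambda(t-D_2)].
\]
Since $\rho'<\kappa$, we have $\E e^{\rho'D}<\infty$. By dominated convergence and \eqref{e:one},
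\[
\E[e^{\rho'D}\Lambda(t-D_2)]\to\E[e^{\rho'D};\text{ one child}]<1\qquad(t\to\infty).
\]
Choose $t_0$ and $b<1$ such that the left side is at most $b$ for $t\ge t_0$. The finite quantity $M(x)=\sup_{t\le x}e^{\rho't}\Lambda(t)$ satisfies $M(x)\le\max(e^{\rho't_0},bM(x))$. Thus $\Lambda(t)\le Ce^{-\rho't}$ for all real $t$.

Suppose the process is slow on $(0,x]$. At time $x$ there are at most $n+1$ individuals that are alive, or have arrived and await birth. Each contributes at most $e^{-\alpha x}\E W$ to the conditional mean of $W$. For a living individual, this holds because its future selections are a subset of those that a newborn would receive. By Jensen's inequality, the conditional mean of $\exp(-We^{\alpha x}/(n+1))$ is then at least $e^{-\E W}$. Therefore
\[
\hat\P(\text{slow on }(0,x])\le e^{\E W}\Lambda\bigl(x-\alpha^{-1}\log(n+1)\bigr)\le n^Ce^{-\rho'x}.
\]

\emph{Step 2: families without collisions.} In Steps 2 and 3, each event concerning a time interval is intersected with the event that $\zeta$ exceeds its right end. Let $x\le(2/\rho)\log\lambda$. For a free tip $u$ at a stopping time $\sigma\ge0$, Step 1 and Lemma \ref{l:branch} give
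\begin{equation}\label{e:nocollision}
\P(\text{its family is slow and has no collision on }(\sigma,\sigma+x]\mid\cF_\sigma)\le n^Ce^{-\rho'x}.
\end{equation}
This extends to an arbitrary tip $u$, with a larger $C$. Indeed, the child of $u$ attached at time $d_u$ is free at that time, and its family is contained in that of $u$. Apply the bound to this child for the remaining time $x-(d_u-\sigma)$, using the bound $1$ if this is negative. Then average over $d_u-\sigma$. By \eqref{e:survive}, its conditional tail is at most $Ce^{-\rho y}$, so the averaging costs a constant factor.

\emph{Step 3: collisions.} Let $u$ be free at time $\sigma$, and split $(\sigma,\sigma+x]$ into two halves. While at most $n$ members have arrived, the family has at most $n+1$ tips, and collisions have rate $O(n^2/\lambda)$. At the start of either half, the family contains a tip, to which \eqref{e:nocollision} applies. Given the past at that time, the probability that the total number of arrivals is still at most $n$ at the end of the half is thus at most
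\[
n^Ce^{-\rho'x/2}+n^3/\lambda .
\]
We have $1/\lambda\le e^{-\rho'x/2}$. Multiplying the bounds for the two halves, and increasing $C$, shows that the family is slow on $(\sigma,\sigma+x]$ with conditional probability at most $n^Ce^{-\rho'x}$. As in Step 2, this extends to arbitrary tips.

Take $\sigma=0$ and $x=(1/\rho+\epsilon)\log\lambda$, and choose $c_1$ so small that $\lambda n^Ce^{-\rho'x}\to0$. By a union bound, w.h.p.\ the number $N_u$ of arrivals to the family of $u$ in $(0,x]$ exceeds $n$ for every $u\in\mathcal V$. These arrivals have intensity at most $k\lambda z_u$, so $2^{N_u}\exp(-k\lambda\int_0^xz_u)$ has conditional expectation at most one given $\cF_0$. W.o.p.\ we thus have $N_u\le2k\lambda\int_0^xz_u+\Delta$ for all $u$, and the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:slow}}]
Put $x=(1/\rho-\epsilon)\log\lambda$. By \eqref{e:free}, w.h.p.\ we can choose $m=\lfloor\lambda\omega\rfloor$ free tips at time $0$. Each starts a \emph{thread}, of which it is the first \emph{head}. Suppose an arrival selects the head of a living thread. The thread dies if it already has an unfinished vertex, or if the arrival also selects the head of another living thread. Otherwise the arrival is accepted as the unfinished vertex of the thread, and becomes the head when it is attached.

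Living threads have distinct heads. While a thread lives, its head is the only tip in the family of its starting vertex, and this family has at most one unfinished vertex. It suffices to show that w.h.p.\ some thread is alive at time $x$.

Consider first an isolated thread whose head is selected at rate $\kappa$. By \eqref{e:one}, its survival probability $P$ satisfies
\[
P(y)\ge e^{-\kappa y}+\int_0^y\kappa F(a)e^{-\kappa a}P(y-a)\,da .
\]
The function $g(a)=\kappa F(a)e^{-(\kappa-\rho)a}$ is a probability density, and $(1-\rho/\kappa)\int_y^\infty g\le e^{-(\kappa-\rho)y}$. Multiplying the inequality for $P$ by $e^{\rho y}$ and iterating gives
\[
P(y)\ge(1-\rho/\kappa)e^{-\rho y}.
\]
The number of selections by time $x$ is dominated by a Poisson variable of mean $\kappa x$, so it is at most $\Delta$ w.o.p. Hence the probability $P_0$ of surviving to time $x$ with at most $\Delta$ accepted arrivals is at least $c\lambda^{\rho\epsilon-1}$.

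Return to the ledger, and let the threads continue as independent isolated threads after $\zeta$. A given head is selected at rate $\kappa+O(\delta)$. It is selected together with another living head at rate $O(m/\lambda)=O(\omega)$. Let $E_i$ be the event that thread $i$ survives to time $x$ with at most $\Delta$ accepted arrivals. Apply \eqref{e:likelihood} to one thread and to two threads, with $n=2\Delta$ and $e_1=e_2=\omega$. Since $\Delta\omega\to0$, uniformly in $i\ne j$,
\[
\P(E_i\mid\cF_0)=(1+o(1))P_0,\qquad \P(E_i\cap E_j\mid\cF_0)=(1+o(1))P_0^2 .
\]
As $mP_0\to\infty$, Chebyshev's inequality shows that w.h.p.\ some $E_i$ occurs. Since $\zeta>\Delta$ w.o.p., the same holds for the original threads.
\end{proof}

\end{document}
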